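# Model-Free Feature Screening Without Marginal Signal Conditions

Claude

*Autonomous unpublished manuscript*

Guarantees for feature screening usually assume that each active predictor is visible on its own or after a greedy step. Without such an assumption, the general remedy is to search all $p^s$ sets of $s$ predictors. In this article, we show that the index structure used to motivate model-free screening makes the assumption unnecessary. Suppose that the response depends on a fixed number of predictors through $K$ linear combinations. For almost every choice of coefficients, and then for every link function, a procedure that examines $O(p^K)$ small sets is consistent in ranking and in selection whenever $\log p=o(n)$. The predictors may be dependent, with a known positive density and no linearity condition, or independent and bounded, with unknown densities. In the second case an explicit formula recovers all interactions from those of order at most $K$, and the visible signal of a predictor is at least a power of its true contribution. For uniform predictors, both the cost $p^K$ and this power are optimal among statistical query algorithms.

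KEY WORDS: Faithfulness; Feature ranking; Multi-index model; Small denominators; Ultrahigh-dimensional regression.

## 1. INTRODUCTION

In genomics, imaging, and finance, the number $p$ of candidate predictors can be exponentially large in the sample size $n$, while only a small number $s$ of them affect the response. Fan and Lv (2008) proposed to begin such an analysis by discarding the predictors with small marginal correlation. Zhu, Li, Li, and Zhu (2011) freed this step from the linear model. They allowed any response that depends on the predictors through $K$ linear combinations, and proved that their marginal utility ranks the active predictors first.

Their theorem requires a linearity condition on the design and a lower bound on the marginal utility of every active predictor. The second requirement restricts the unknown regression function. It fails, for example, when $Y=(X_1+X_2)^2+\varepsilon$ with standard normal predictors. Zhu et al. recognized that active predictors can be missed and proposed an iterative remedy, without theory. Later work has kept an assumption of the same kind. Distance correlation screening assumes a marginal signal (Li, Zhong, and Zhu 2012). Stepwise methods assume coverage conditions, or that some single predictor always improves an incomplete model (Jiang and Liu 2014; Yu, Dong, and Zhu 2016; Azadkia and Chatterjee 2021). Comminges and Dalalyan (2012) avoid these assumptions by searching over subsets.

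Learning theory explains the difficulty. For independent and identically distributed predictors, Joshi, Misiakiewicz, and Srebro (2024) showed that statistical query algorithms need about $p^r$ queries, where the leap exponent $r$ of the model can be as large as $s$. Random perturbation of a binary or normal design can remove the difficulty for a regression function that is fixed in advance (Kalai, Samorodnitsky, and Teng 2009; Chandrasekaran and Klivans 2025; Cornacchia, Mikulincer, and Mossel 2025). Classical theorems on generic faithfulness concern finite-dimensional models (Meek 1995). A model-free guarantee should instead place conditions on the design and the coefficients alone, and then hold for all links.

In this article, we prove such a guarantee. The exponent of $p$ in the cost of screening is governed by the number of indices $K$, which is often one or two, whatever the value of $s$. There are three main findings. First, for dependent predictors, a null set of coefficients is the only obstruction to screening with $O(p^K)$ sets, and this null set does not depend on the link. Second, for independent bounded predictors, the regressions on $K$ predictors at a time determine the whole regression function. We identify the exceptional coefficients exactly, and we derive the signal condition of screening theory from a condition on each predictor's true contribution. Third, the resulting exponents cannot be improved by statistical query algorithms. Throughout, $s$ is fixed and the active predictors are continuous. We obtain polynomial rates only in the independent case.

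Several of our tools are classical. Our utility estimates the partial dependence functions of Friedman (2001). Reweighting the design goes back to Cook and Nachtsheim (1994), and the use of a known design distribution follows Candès et al. (2018). The connection between Wiener's Tauberian theorem and completeness of location families is well known (see Mattner 1993). In the bounded case we use the expansions of mean-periodic functions of Schwartz (1947). For two predictors and one index, our uniqueness statement is of the type proved by Fine and Wilf (1965) and Berenstein and Gay (1986).

Section 2 presents the framework, the procedure, and its properties. Section 3 gives the lower bounds. The Appendix contains the proofs.

## 2. A SCREENING APPROACH OF ORDER K

### 2.1 The Model Framework

Let $Y$ be a real response, let $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$, and write $F(y\mid\mathbf x)=P(Y<y\mid\mathbf x)$. For an index set $T$, the subvectors inside and outside $T$ are $\mathbf x_T$ and $\mathbf x_{-T}$. Following Zhu et al. (2011), we assume that

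$$F(y\mid\mathbf x)=F_0(y\mid\boldsymbol\beta^{\mathrm T}\mathbf x_{\mathcal A}).\tag{2.1}$$

Here $|\mathcal A|=s$, and $\boldsymbol\beta$ is an $s\times K$ matrix of rank $K$ with nonzero rows $\beta_j^{\mathrm T}$, $j\in\mathcal A$. The *link* $F_0$ is an arbitrary conditional distribution function. The true contribution of $X_k$ is

$$\eta_k=\sup_y\big[E\{F(y\mid\mathbf x)-F(y\mid\mathbf x_{-k})\}^2\big]^{1/2}.$$

We take $\mathcal A$ to be the active set, so that $\eta_k>0$ for $k\in\mathcal A$, and write $\mathcal I$ for its complement. The number $K$ is given, while $s$, $\boldsymbol\beta$, and $F_0$ are unknown. The law of $\mathbf x_{\mathcal A}$ and the matrix $\boldsymbol\beta$ stay fixed as $n$ and $p$ grow.

A set $S\subset\mathcal A$ is *free* if its rows are linearly independent, and is a *basis* if in addition $|S|=K$. A *rescaling* of $\boldsymbol\beta$ is a matrix $\operatorname{diag}(t)\boldsymbol\beta$ with $t\in(0,\infty)^s$. Our results hold for almost every rescaling of every $\boldsymbol\beta$. By Fubini's theorem, they therefore hold for almost every coefficient matrix with any prescribed pattern of zeros.

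Some coefficients must be excluded. Suppose that the predictors are independent and uniform on $[0,1]$, and that $Y$ is binary with

$$P(Y=1\mid\mathbf x)=\tfrac12+\tfrac12\cos\{2\pi(X_1+\cdots+X_s)\}.\tag{2.2}$$

Then $K=1$, but $Y$ is independent of every proper subset of the active predictors.

We work under either of the following conditions.

(C1) *Dependent predictors.* The vector $\mathbf x$ has a known, continuous, positive density $f$ on $\mathbb R^p$, and $E\exp(t_0|X_j|)<\infty$ for $j\in\mathcal A$ and some $t_0>0$. Put
$$m_{T,R}=\min_{a\in[-R,R]^T}f(a\mid\mathbf x_{-T}).$$
For each $R$ and each $T\subset\mathcal A$ with $|T|\le K+1$, the variable $1/m_{T,R}$ is bounded in probability, uniformly in $p$.

(C2) *Independent predictors.* The predictors are independent and take values in $[0,1]$. Each active predictor has an unknown Lipschitz density $f_j$ that is positive on $[0,1]$.

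The last part of (C1) is automatic for fixed $p$. It prevents the other predictors from determining an active one as $p\to\infty$. For normal designs it holds whenever the smallest eigenvalue of the covariance matrix stays away from zero. Condition (C1) involves neither linearity of conditional means nor a comparison between correlations and signal strength.

### 2.2 A New Utility Measure

Zhu et al. (2011) calibrated their threshold with auxiliary variables, assuming that these are exchangeable with the inactive predictors. We use weights that produce this exchangeability.

Fix a set $T$ and an index $k\in T$. Under (C1), for positive integers $R$ and $B$, let

$$w=\frac{\mathbf 1(\mathbf x_T\in[-R,R]^T)\,\mathbf 1(m_{T,R}\ge1/B)}{B\,f(\mathbf x_T\mid\mathbf x_{-T})}\in[0,1],$$

and let $\widetilde X_k$ be uniform on $[-R,R]$ and independent of $(\mathbf x,Y)$. Under (C2), let $w=1$ and let $\widetilde X_k$ be an independent copy of $X_k$. For $u\in\mathbb R^T$, define

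$$\Omega_{k,T}(y,u)=E\Big[w\,\mathbf 1(Y<y)\big(e^{\mathrm iu_kX_k}-e^{\mathrm iu_k\widetilde X_k}\big)\prod_{j\in T\setminus k}e^{\mathrm iu_jX_j}\Big].$$

Let $\omega_{k,T}$ be the supremum of $|\Omega_{k,T}|$ over $y$ and $u$ and, under (C1), over $R$ and $B$. Our utility is

$$\omega_k=\max_{|S|=K}\ \min\Big\{\omega_{k,S\cup k},\ \max_{j\in S}\omega_{j,S}\Big\}.\tag{2.3}$$

Thus $\omega_k>0$ means that some set of $K$ predictors is visible by itself and also exposes $X_k$. When $K=1$, this calls for one marginal scan, followed by a scan conditional on each predictor found.

### 2.3 Theoretical Properties

For $T\subset\mathcal A$, let

$$\varphi_T(v)=E\exp\Big(\sum_{j\in\mathcal A\setminus T}\beta_j^{\mathrm T}v\,X_j\Big),$$

where $v$ ranges over $\mathrm i\mathbb R^K$ under (C1) and over $\mathbb C^K$ under (C2). We call $\boldsymbol\beta$ *nonresonant* if for every such $v$ there is a basis $S$ with

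$$\varphi_T(v)\ne0\quad\text{whenever }S\subset T\subset\mathcal A.\tag{2.4}$$

This property does not involve the link. For normal predictors, every $\boldsymbol\beta$ is nonresonant. For independent uniform predictors and $K=1$, nonresonance means that all ratios $\beta_j/\beta_k$, $j\ne k$, are irrational.

**Theorem 1.** Assume (C1).

(a) Almost every rescaling of $\boldsymbol\beta$ is nonresonant.

(b) If $\boldsymbol\beta$ is nonresonant, then for every link,
$$\omega_k=0\ \text{ for }k\in\mathcal I,\qquad\inf_p\min_{k\in\mathcal A}\omega_k>0.$$
The lower bound is uniform over the links for which all the functions $F_0(y\mid\cdot)$ have a given Lipschitz constant and $\min_{k\in\mathcal A}\eta_k$ exceeds a given positive number.

For graphical designs, Theorem 1 gives a statement about ordinary conditional independence, in which knowledge of $f$ plays no role.

**Corollary 1.** Assume (C1), let $\boldsymbol\beta$ be nonresonant, and suppose that $\mathbf x$ is Markov with respect to a graph of maximum degree $D$. Then $X_k$ is active if and only if $Y$ and $X_k$ are dependent given $\mathbf x_U$ for some set $U\not\ni k$ that contains the neighbors of $k$ and satisfies $|U|<(K+1)(D+1)$.

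Under (C2) we can say more. Let $M_j(z)=Ee^{zX_j}$. For a complex zero $\lambda$ of $M_j$, put

$$\psi_{j,\lambda}(x)=\int_0^xe^{\lambda(t-x)}f_j(t)\,dt.$$

Let $G=g(\boldsymbol\beta^{\mathrm T}\mathbf x_{\mathcal A})$ be bounded. Given $U\subset\mathcal A$ and zeros $\lambda_j$ of $M_j$, $j\in U$, define the interaction coefficient

$$b_U=E\Big[G\prod_{j\in U}\psi_{j,\lambda_j}(X_j)/f_j(X_j)\Big].$$

It depends on $G$ only through $E(G\mid\mathbf x_U)$. If $S$ is free and $\beta_j=\sum_{l\in S}\gamma_{jl}\beta_l$, write $d_{j,S}=\lambda_j-\sum_{l\in S}\gamma_{jl}\lambda_l$.

**Theorem 2 (Reconstruction).** Assume (C2).

(a) Almost every rescaling of $\boldsymbol\beta$ is nonresonant.

(b) The functions $E(G\mid\mathbf x_S)$, with $S$ ranging over the bases, determine every bounded $G=g(\boldsymbol\beta^{\mathrm T}\mathbf x_{\mathcal A})$ if and only if $\boldsymbol\beta$ is nonresonant. In that case
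$$b_U=\sum_S\frac{b_S}{\prod_{j\in U\setminus S}d_{j,S}},\tag{2.5}$$
where $S$ ranges over the maximal free subsets of $U$.

(c) If $\boldsymbol\beta$ is nonresonant, then for every link $\omega_k=0$ for $k\in\mathcal I$ and $\inf_p\min_{k\in\mathcal A}\omega_k>0$.

In a single-index model, (2.5) expresses interactions of every order through the main effects. For $K=1$ and nonresonant coefficients, a nonconstant regression function therefore always has a main effect.

The denominators in (2.5) can be small, and their size determines how much signal is visible. Let $\mu_j$ be the largest multiplicity of a zero of $M_j$, and put $\mu=\sum_{j\in\mathcal A}(\mu_j-1)$. Lemma 1 in the Appendix shows that $\mu$ is finite. For uniform and truncated exponential densities, $\mu=0$. Let $H^\alpha$ be the $L^2$ Sobolev space of integer order $\alpha\ge1$ on $[0,1]^s$, and put

$$\theta=1+(s+K\mu)/\alpha.$$

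**Theorem 3 (Visible signal).** Assume (C2). For almost every rescaling of $\boldsymbol\beta$ and all $L,\varepsilon>0$, there is $c>0$ such that
$$\omega_k\ge c\,\eta_k^{\theta+\varepsilon},\qquad k\in\mathcal A,\tag{2.6}$$
for every $p$ and every link with $\sup_y\|F(y\mid\cdot)\|_{H^\alpha}\le L$.

Screening theory customarily assumes that the utility of each active predictor is at least a power of $n^{-1}$. By (2.6), it suffices to assume this of the true contribution $\eta_k$.

### 2.4 Thresholding Rule and Two-Step Screening

Suppose that we have $n$ independent observations, each with its own auxiliary variables. Under (C2), these are supplied by $n$ further rows of predictors, for instance by halving the sample. Define $\widehat\omega_{k,T}$ by replacing the expectation in $\Omega_{k,T}$ with a sample mean, and by restricting the supremum to $R,B\le n$ and $u_j\in\{m/n:m\in\mathbb Z,\ |m|\le n^2\}$.

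Let $J_n$ be the total number of choices of $(k,T,u,R,B)$ with $|T|\le K+1$, and set

$$\tau_n=8n^{-1/2}+\{8\log(nJ_n)/n\}^{1/2}=O\big[\{\log(np)/n\}^{1/2}\big].$$

*Step 1.* Call a set $S$ of size $K$ a *seed* if $\max_{j\in S}\widehat\omega_{j,S}>\tau_n$.

*Step 2.* Let $\widehat\omega_k$ be the maximum of $\widehat\omega_{k,S\cup k}$ over the seeds, or zero if there are none. Rank the predictors by $\widehat\omega_k$, and select $\widehat{\mathcal A}=\{k:\widehat\omega_k>\tau_n\}$.

Given the conditional densities in case (C1), each statistic takes $n^{O(K)}$ operations.

**Theorem 4 (Consistency in ranking and selection).** Assume (C1) or (C2). With probability at least $1-1/n$, we have $\widehat{\mathcal A}\subset\mathcal A$, and at most $(K+s)p^K$ statistics are computed. Moreover, for all large $n$,
$$P\Big(\max_{k\in\mathcal I}\widehat\omega_k\le\tau_n<\min_{k\in\mathcal A}\widehat\omega_k\Big)\ge1-1/n$$
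in each of the following cases.

(a) The matrix $\boldsymbol\beta$ is nonresonant, the link is fixed, and $\log p=o(n)$.

(b) Condition (C2) holds, and $\boldsymbol\beta$ lies outside the null set in the proof of Theorem 3. The link may vary with $n$, subject to the Sobolev bound of that theorem and to $\min_{k\in\mathcal A}\eta_k\ge c\,n^{-\kappa}$. Finally, $\log p=O(n^a)$, where $a,\kappa\ge0$ and
$$a+2\kappa\theta<1.\tag{2.7}$$

Case (a) allows the same growth of $p$ as Zhu et al. (2011), with no linearity condition, no marginal signal condition, and an explicit cutoff.

Exact knowledge of $f$ can be relaxed. Suppose that weights in $[0,1]$ are estimated from separate data, with $L^1$ errors at most $\varepsilon_n\to0$. Each $\Omega_{k,T}$ then changes by at most $2\varepsilon_n$, so case (a) holds with the threshold $\tau_n+2\varepsilon_n$.

## 3. LOWER BOUNDS

A *statistical query algorithm* (Kearns 1998) adaptively chooses $Q$ functions of $(\mathbf x,Y)$ with values in $[-1,1]$, and receives each expectation with error at most $\tau$. We say that it *screens* a model if, for every placement of the active predictors and every valid way of answering, it returns with probability at least $3/4$ a set of at most $p/2$ indices that contains $\mathcal A$. It may know the design, the coefficients, and the link. For a binary response, the procedure of Section 2.4 is such an algorithm, with $\tau\asymp\tau_n$ and $Q=p^Kn^{O(1)}$.

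**Theorem 5.** Let $s>K$ and $p\ge2s$, and let the predictors be independent. The following bounds hold for every statistical query algorithm that screens the stated model. The response is binary, and $c>0$ does not depend on $p$, $\tau$, or $\eta$.

(a) For uniform predictors and every $\boldsymbol\beta$, there is a fixed smooth link for which $Q\ge c\tau^2p^K$.

(b) For uniform predictors, almost every $\boldsymbol\beta$, and every $\varepsilon>0$, there is a sequence of links with uniformly bounded derivatives up to order $\alpha$, and with $\eta_k\asymp\eta\to0$ for all $k\in\mathcal A$, for which
$$\tau\ge\eta^{1+s/\alpha-\varepsilon}\quad\text{implies}\quad Q\ge c\tau^2p^{K+1}.$$

(c) For standard normal predictors and every $\boldsymbol\beta$, there is such a sequence for which
$$\tau\ge\exp(-c\eta^{-2/\alpha})\quad\text{implies}\quad Q\ge c\tau^2p^s.$$

To interpret these bounds, let $\log p\asymp n^a$ with $0<a<1$, and let $\tau\asymp\tau_n$, so that $\tau^2=p^{-o(1)}$. By (a), the exponent $K$ is optimal. For uniform predictors $\theta=1+s/\alpha$, so (b) shows that (2.7) is the exact boundary for screening with $p^{K+o(1)}$ queries. Beyond it, the cost rises by a full factor of $p$.

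Part (c) shows that no analogue of Theorem 4(b) holds throughout (C1). With smooth links and polynomially small signals, normal designs require essentially exhaustive search, although they satisfy the linearity condition. Uniform designs, which generally violate that condition, require only $p^{K+o(1)}$ queries in the range (2.7).

## APPENDIX: PROOFS

The constants $c$ and $C$ may change from line to line, and never depend on $n$ or $p$.

### Proof of Theorem 1

*Step 1.* We prove (a). For each basis $S$ and $\xi\in\mathbb R^{\mathcal A}$, put

$$\Phi_S(\xi)=\prod_{S\subset T\subset\mathcal A}E\exp\Big(\mathrm i\sum_{j\in\mathcal A\setminus T}\xi_jX_j\Big).$$

By the moment condition, $\Phi_S$ is real analytic. It does not depend on $\xi_S$, and $\Phi_S(0)=1$. Rescaling preserves the bases. Hence $\operatorname{diag}(t)\boldsymbol\beta$ is resonant exactly when all the $\Phi_S$ vanish at $\operatorname{diag}(t)\boldsymbol\beta v$ for some nonzero $v\in\mathbb R^K$.

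Fix a nonempty set $U\subset\mathcal A$, and let $W$ consist of the $v$ for which $\boldsymbol\beta v$ has support exactly $U$. This is an open subset of a linear space. The common zeros of the $\Phi_S$ in the coordinate subspace $\mathbb R^U$ form a real analytic set, and such a set is a countable union of analytic submanifolds (Bierstone and Milman 1988). For one of these manifolds $V$, consider the map

$$V\times W\to\mathbb R^U,\qquad(\xi,v)\mapsto(\xi_j/\beta_j^{\mathrm T}v)_{j\in U}.$$

Every resonant $t$ has $t_U$ in the image of one of these countably many maps. By Sard's theorem, it suffices to show that the derivative is nowhere surjective.

Suppose that it is surjective at a point $(\xi,v)$ with image $t_U$. The $j$th component of the derivative is $(d\xi_j-t_j\beta_j^{\mathrm T}dv)/\beta_j^{\mathrm T}v$. Thus the tangent space of $V$ at $\xi$ and the columns of $\operatorname{diag}(t_U)\boldsymbol\beta_U$ together span $\mathbb R^U$. Write the tangent space as the kernel of an $r\times|U|$ matrix $\mathbf N$ of rank $r$. Then $\mathbf N\operatorname{diag}(t_U)\boldsymbol\beta_U$ has rank $r$.

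Apply the Cauchy–Binet formula to a nonzero $r\times r$ minor of this product. It gives a free set $S_0\subset U$ of size $r$ whose columns in $\mathbf N$ are linearly independent. (If $r=0$, take $S_0$ empty.) By the inverse function theorem, $V+\mathbb R^{S_0}$ contains an open subset of $\mathbb R^U$. Extend $S_0$ to a basis $S$. The function $\Phi_S$ vanishes on $V+\mathbb R^{S_0}$, and hence on all of $\mathbb R^U$. This contradicts $\Phi_S(0)=1$.

*Step 2.* We relate the utility to partial dependence. For fixed $y$ and $a\in\mathbb R^T$, let

$$\Pi_T(a)=E\,F(y\mid a,\mathbf x_{-T}),\qquad\Pi_{T,B}(a)=E\{\mathbf 1(m_{T,R}\ge1/B)F(y\mid a,\mathbf x_{-T})\}.$$

Let a bar denote averaging over $a_k\in[-R,R]$. Conditioning on $\mathbf x_{-T}$ gives

$$\Omega_{k,T}(y,u)=B^{-1}\int_{[-R,R]^T}\{\Pi_{T,B}(a)-\overline\Pi_{T,B}(a)\}e^{\mathrm iu^{\mathrm T}a}\,da.\tag{A.1}$$

If $k\in\mathcal I$, the integrand is zero. Hence $\omega_{k,T}=0$ for every $T$, whatever $\boldsymbol\beta$ may be.

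Now let $T\subset\mathcal A$ with $|T|\le K+1$, and suppose that $\Pi_T$ is not almost everywhere equal to a function of $a_{T\setminus k}$. By uniqueness of Fourier transforms, the integral in (A.1) with $\Pi_T$ in place of $\Pi_{T,B}$ is nonzero for some $R$ and $u$. Its value does not depend on $p$. Since $|\Pi_{T,B}-\Pi_T|\le P(m_{T,R}<1/B)$, condition (C1) gives one value of $B$ for which $|\Omega_{k,T}(y,u)|$ is bounded below uniformly in $p$.

*Step 3.* We use the following form of Wiener's theorem (Rudin 1991, theorem 9.3). If $\Delta\in L^\infty(\mathbb R^K)$, $h\in L^1(\mathbb R^K)$, and $\Delta*h=0$, then $\widehat h$ vanishes on the support of the distribution $\widehat\Delta$. Convolution with a normal density extends this to probability measures in place of $h$.

Let $k\in\mathcal A$. Since $\eta_k>0$, there are $y$ and $r\in\mathbb R$ such that, with $g=F_0(y\mid\cdot)$, the function $\Delta=g(\cdot+r\beta_k)-g$ is nonzero in $L^\infty$. Choose $v$ in the support of $\widehat\Delta$, and choose a basis $S$ that satisfies (2.4) at $\mathrm iv$. For $T=S$ and $T=S\cup k$, put

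$$g_T(z)=E\,g\Big(z+\sum_{j\in\mathcal A\setminus T}\beta_jX_j\Big),\qquad\text{so that}\qquad\Pi_T(a)=g_T(\boldsymbol\beta_T^{\mathrm T}a).$$

Because $\varphi_T(\mathrm iv)\ne0$, Wiener's theorem shows that $g_T(\cdot+r\beta_k)-g_T$ is nonzero in $L^\infty$. The map $\boldsymbol\beta_T^{\mathrm T}$ is onto $\mathbb R^K$. Therefore $\Pi_{S\cup k}$ depends on $a_k$. Also $\Pi_S$ is nonconstant, and so depends on some $a_j$, $j\in S$. Step 2 now bounds both terms in (2.3) from below.

For the uniform statement, consider the functions $g:\mathbb R^K\to[0,1]$ with a given Lipschitz constant and with $\|G-E(G\mid\mathbf x_{\mathcal A\setminus k})\|_2\ge\eta>0$, where $G=g(\boldsymbol\beta^{\mathrm T}\mathbf x_{\mathcal A})$. Every link under consideration with $\eta_k>\eta$ supplies such a function. These functions form a compact set under locally uniform convergence. The integrals used in Step 2 are continuous in $g$, so a finite cover gives a common lower bound. ∎

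### Proof of Corollary 1

If $k\in\mathcal I$ and $U$ contains the neighbors of $k$, then given $\mathbf x_U$ the variable $X_k$ is independent of $(\mathbf x_{-k},Y)$.

If $k\in\mathcal A$, choose $T=S\cup k$ with $\omega_{k,T}>0$. Let $U$ consist of $T$ and its neighbors, with $k$ removed. The weights are functions of $\mathbf x_{U\cup k}$. If $Y$ and $X_k$ were independent given $\mathbf x_U$, we could replace $F(y\mid\mathbf x)$ by $F(y\mid\mathbf x_U)$ in deriving (A.1). This would give $\omega_{k,T}=0$, a contradiction. ∎

### A Lemma on Expansions

Let $f$ be one of the densities in (C2), and drop the subscript $j$. Put

$$\chi_\lambda(x)=\lambda\psi_\lambda(x)-f(x)=-\psi_\lambda'(x)=-e^{-\lambda x}\Big\{f(0)+\int_0^xe^{\lambda t}f'(t)\,dt\Big\}.\tag{A.2}$$

At a zero $\lambda$ of $M$, a derivative $\partial=\partial_\lambda^l$ is *admissible* if $l\ge0$ is less than the multiplicity of $\lambda$. The *coefficients* of $h\in L^2[0,1]$ are $\int hf$ and the numbers $\int h\,\partial\chi_\lambda$, for all zeros and admissible derivatives.

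**Lemma 1.** (a) The zeros of $M$ are nonzero, lie in a vertical strip, and are uniformly separated. All but finitely many are simple.

(b) The coefficient map is an isomorphism from $L^2[0,1]$ onto $\ell^2$.

(c) For large $N$ and $h\in H^1[0,1]$,
$$\sum_{|\lambda|>N}\Big|\int h\chi_\lambda\Big|^2\le C\big(N^{-1}\|h\|_2\|h\|_{H^1}+N^{-2}\|h\|_{H^1}^2\big).$$

*Proof.* Let

$$\Theta(z)=zM(z)=f(1)e^z-f(0)-\int_0^1e^{zt}f'(t)\,dt.$$

For large $|\operatorname{Re}z|$,

$$|\Theta(z)|\asymp\exp\{\max(\operatorname{Re}z,0)\}.\tag{A.3}$$

In any vertical strip, the integral tends to zero uniformly as $|z|\to\infty$. By Rouché's theorem, the large zeros are simple, with exactly one near each point $\log\{f(0)/f(1)\}+2\pi\mathrm im$ and no others. Since $M(0)=1$, this proves (a).

Formula (A.2) gives, for all $z$,

$$\int h\chi_z=\Theta(z)\int_0^1h(x)e^{-zx}dx-\int_0^1e^{zu}\rho(u)\,du,$$

where $\rho(u)=f(1)h(1-u)-\int_0^{1-u}h(x)f'(x+u)\,dx$. After a reflection, $h\mapsto\rho$ is a nonzero multiple of the identity plus a Volterra operator with bounded kernel. It is therefore an isomorphism of $L^2$. Since $\chi_0=-f$, the coefficients of $h$ are, up to sign, the values and admissible derivatives of $\widetilde\rho(z)=\int e^{zu}\rho(u)\,du$ at the zeros of $\Theta$.

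The Levin–Golovin theorem (Young 2001, chap. 4) states that if an entire function of exponential type satisfies (A.3) and has simple, uniformly separated zeros $\lambda$, then the functions $e^{\lambda u}$ form a Riesz basis of $L^2[0,1]$. This proves (b) when all zeros are simple.

In general, choose a rational function $r$ with $r(\infty)=1$ such that $r\Theta$ has the finitely many repeated zeros moved to new, distinct points. The theorem applies to $r\Theta$, so our coefficient map is a finite-rank perturbation of an isomorphism. It is also injective. Indeed, if all coefficients vanish, then by the Paley–Wiener theorem $r\widetilde\rho$ is the transform of a function in $L^2[0,1]$. It vanishes at the zeros of $r\Theta$, and so is zero. The Fredholm alternative gives (b).

Finally, $\psi_\lambda(0)=\psi_\lambda(1)=0$ at a zero $\lambda$, so

$$\int h\chi_\lambda=\int h'\psi_\lambda=\lambda^{-1}\int h'(f+\chi_\lambda).$$

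Integration by parts gives $|\int h'f|^2\le C\|h\|_\infty^2\le C\|h\|_2\|h\|_{H^1}$. Part (c) follows from $\sum_{|\lambda|>N}|\lambda|^{-2}\le C/N$ and from (b) applied to $h'$. ∎

Taking tensor products extends (b) to $[0,1]^s$. Part (c) then holds for the sum over all coefficients with some $|\lambda_j|>N$: apply (c) in coordinate $j$, (b) in the others, and the Cauchy–Schwarz inequality. A mixed derivative is admissible if it is so in each coordinate. Its total order is at most $\mu$.

### Proof of Theorem 2

*Step 1.* By independence, $\boldsymbol\beta$ is nonresonant exactly when $\{j:M_j(\beta_j^{\mathrm T}v)=0\}$ is free for every $v\in\mathbb C^K$. For each set that is not free, fix a nontrivial relation $\sum c_j\beta_j=0$ supported on it. A resonant rescaling must satisfy one of the equations $\sum c_j\lambda_j/t_j=0$, where $\lambda_j\neq0$ is a zero of $M_j$. These equations define countably many null sets, which proves (a).

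If $\boldsymbol\beta$ is resonant at $v$, then $\exp(v^{\mathrm T}\boldsymbol\beta^{\mathrm T}\mathbf x_{\mathcal A})$ has conditional mean zero given any basis. Its real or imaginary part proves the necessity in (b).

From now on, let $\boldsymbol\beta$ be nonresonant. Then $d_{j,S}\ne0$ for $j\notin S$. Otherwise a solution of $\beta_l^{\mathrm T}v=\lambda_l$, $l\in S$, would also satisfy $\beta_j^{\mathrm T}v=\lambda_j$, although $S\cup j$ is not free.

*Step 2.* Write $z_j=\beta_j^{\mathrm T}v$ and $\ell_j=\lambda_j-z_j$. For an integrable function $\phi$ on $[0,1]^s$, define its *symbol* by

$$\sigma(v)=\int e^{v^{\mathrm T}\boldsymbol\beta^{\mathrm T}x}\phi(x)\,dx\Big/\prod_{j\in\mathcal A}M_j(z_j).$$

The symbol determines the image of the measure $\phi\,dx$ under $\boldsymbol\beta^{\mathrm T}$. Hence $\langle\sigma\rangle=\int g(\boldsymbol\beta^{\mathrm T}x)\phi(x)\,dx$ is a well-defined linear function of the symbol. Direct integration gives

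$$\int_0^1e^{zx}\psi_{j,\lambda}(x)\,dx=\frac{M_j(z)-e^{z-\lambda}M_j(\lambda)}{\lambda-z}.$$

Thus the factors $f_j$, $\psi_{j,\lambda_j}$, and $\chi_{j,\lambda_j}$ of a product function contribute $1$, $1/\ell_j$, and $z_j/\ell_j$ to its symbol. Admissible derivatives of the factors give the same derivatives of the symbol. In particular, $b_U=\langle\prod_{j\in U}\ell_j^{-1}\rangle$.

We next prove the partial fraction identity

$$\prod_{j\in U}\ell_j^{-1}=\sum_S\ \prod_{j\in U\setminus S}d_{j,S}^{-1}\ \prod_{l\in S}\ell_l^{-1},\tag{A.4}$$

where $S$ ranges over the maximal free subsets of $U$. For rows in general position it is an instance of the interpolation formula of Chung and Yao (1977). If $U$ is not free, choose $S$ and $j\in U\setminus S$, and multiply the left side by

$$1=\Big(\ell_j-\sum_{l\in S}\gamma_{jl}\ell_l\Big)\Big/d_{j,S}.$$

This produces products over smaller sets of the same rank. Iteration gives an expansion $\sum_Sc_S\prod_{l\in S}\ell_l^{-1}$ with constant coefficients. To find $c_S$, multiply by $\prod_{j\in U}\ell_j$ and evaluate at a point where $\ell_l=0$ for all $l\in S$. The result is $1=c_S\prod_{j\in U\setminus S}d_{j,S}$, which proves (A.4).

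Applying $\langle\cdot\rangle$ gives (2.5). Identity (A.4) holds for all nearby complex $\lambda$, so it may also be differentiated. If $E(G\mid\mathbf x_S)=0$ for every basis, it follows that $\langle\partial\prod_{j\in U}\ell_j^{-1}\rangle=0$ for every $U$ and every admissible $\partial$. By (A.2), all coefficients of $G$ vanish. Lemma 1 gives $G=0$, which completes (b).

*Step 3.* Take $G=F(y\mid\mathbf x)$. For $j\in T\subset\mathcal A$, put

$$\sigma_{j,T}=\frac{z_j}{\ell_j}\prod_{l\in T\setminus j}\frac{\lambda_l}{\ell_l}.$$

We claim that, uniformly in $y$, the zeros, and the admissible derivatives,

$$|\langle\partial\sigma_{j,T}\rangle|\le C\omega_{j,T}.\tag{A.5}$$

We have $\langle\sigma_{j,T}\rangle=E\{\mathbf 1(Y<y)\prod_{l\in T}h_l(X_l)\}$, where $h_j=\chi_{j,\lambda_j}/f_j$ and $h_l=1+\chi_{l,\lambda_l}/f_l$ for $l\ne j$. Since $Eh_j(\widetilde X_j)=0$, we may replace $h_j(X_j)$ by $h_j(X_j)-h_j(\widetilde X_j)$.

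Let $m$ be the integer nearest to $\operatorname{Im}\lambda$. By (A.2) and Lemma 1(a), the function $e^{\mathrm imx}\chi_\lambda(x)/f(x)$ is bounded and Lipschitz, uniformly in $\lambda$. Extend it to a $2\pi$-periodic function with the same property. By the Cauchy–Schwarz inequality, its Fourier coefficients have bounded absolute sum, and those beyond frequency $r$ have absolute sum $O(r^{-1/2})$. Expanding each $h_l$ in this way proves (A.5). Admissible derivatives introduce only finitely many further Lipschitz functions, and they preserve $Eh_j=0$.

*Step 4.* Fix $k\in U\subset\mathcal A$. Suppose that all $|\lambda_j|\le N$ and all $|d_{j,S}|^{-1}\le N'$, where $N,N'\ge1$. Under (C2), $\omega_{j,T}$ increases with $T$, because frequencies may be set to zero. Extending a free set $S$ to a basis therefore shows that

$$\min\Big\{\omega_{k,S\cup k},\ \max_{j\in S}\omega_{j,S}\Big\}\le\omega_k.$$

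In particular, $\omega_{k,S}\le\omega_k$ if $k\in S$.

For a maximal free set $S\subset U$ with $k\notin S$, put $e_S=z_k\prod_{l\in S}(\lambda_l/\ell_l)$. The relations $z_k=\sum\gamma_{kl}z_l$ and $\ell_k=d_{k,S}+\sum\gamma_{kl}\ell_l$ give two expressions,

$$e_S=\sum_{l\in S}\gamma_{kl}\lambda_l\,\sigma_{l,S}=d_{k,S}\,\sigma_{k,S\cup k}+\sum_{l\in S}\gamma_{kl}\lambda_l\,\sigma_{k,(S\cup k)\setminus l}.$$

Apply (A.5) to each and take the smaller bound. This yields $|\langle\partial e_S\rangle|\le CN\omega_k$. By (A.4),

$$\sigma_{k,U}=\sum_{S\ni k}\sigma_{k,S}\prod_{j\in U\setminus S}\frac{\lambda_j}{d_{j,S}}+\sum_{S\not\ni k}\frac{e_S}{d_{k,S}}\prod_{j\in U\setminus(S\cup k)}\frac{\lambda_j}{d_{j,S}}.$$

Each differentiation of a denominator costs a factor of at most $CN'$. Hence

$$|\langle\partial\sigma_{k,U}\rangle|\le C\omega_k(N')^\mu\sum_SN^{|U\setminus S|}\prod_{j\in U\setminus S}|d_{j,S}|^{-1}.\tag{A.6}$$

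Now let $H=F(y\mid\mathbf x)-F(y\mid\mathbf x_{-k})$. Its coefficients with $k$th factor $f_k$ vanish, and the others equal those of $G$. Since $z_j/\ell_j=\lambda_j/\ell_j-1$, these are

$$\Big\langle\partial\prod_{j\in V}\frac{z_j}{\ell_j}\Big\rangle=\sum_{k\in U\subset V}(-1)^{|V\setminus U|}\langle\partial\sigma_{k,U}\rangle,\qquad k\in V\subset\mathcal A.\tag{A.7}$$

If $\omega_k=0$, then (A.6), (A.7), and Lemma 1 give $H=0$ for every $y$, so that $\eta_k=0$. Only bases were used in (2.3), so the positive lower bound does not depend on $p$.

For $k\in\mathcal I$, the variables $X_k$ and $\widetilde X_k$ have the same law and are independent of $(\mathbf x_{-k},Y)$. Thus every $\omega_{k,T}$ is zero, whatever $\boldsymbol\beta$ may be. ∎

### Proof of Theorem 3

*Step 1.* We show that for almost every rescaling, every $\varepsilon>0$, and every maximal free subset $S$ of a set $U\subset\mathcal A$,

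$$W_{U,S}(N):=\sum_{\substack{(\lambda_j)_{j\in U}\\|\lambda_j|\le N}}\ \prod_{j\in U\setminus S}|d_{j,S}|^{-1}\le CN^{|S|+\varepsilon},\qquad N\ge1.\tag{A.8}$$

Let $t$ be uniform on $[1/b,b]^s$, where $b>1$. After rescaling, $d_{j,S}=\lambda_j-t_j\zeta_j$, where $\zeta_j=\sum_{l\in S}\gamma_{jl}\lambda_l/t_l$. For $0<q<1$, we claim that

$$\sup_{\zeta\in\mathbb C}\sum_{|\lambda_j|\le N}E|\lambda_j-t_j\zeta|^{-q}\le CN^{1-q}.\tag{A.9}$$

Let $c_0$ be half the smallest modulus of a zero of $M_j$. By Lemma 1(a), a disk of radius $r$ contains $O(1+r)$ zeros. The terms with $|\lambda_j-t_j\zeta|\ge c_0$ therefore sum to at most $C\sum_{m\le CN}m^{-q}\le CN^{1-q}$. Terms with $|\lambda_j-t_j\zeta|<c_0$ can occur only if $|\zeta|\ge c_0/b$. In that case they involve $O(|\zeta|)$ zeros, and integration over $t_j$ shows that each contributes $O(1/|\zeta|)$. This proves (A.9).

Given $t_S$, the variables $t_j$, $j\notin S$, are independent. There are $O(N^{|S|})$ choices of the zeros indexed by $S$. Subadditivity of $x\mapsto x^q$ and (A.9) give

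$$E\,W_{U,S}(N)^q\le CN^{|S|+(1-q)s}.$$

Apply Markov's inequality and the Borel–Cantelli lemma along $N=2^m$, and use monotonicity in $N$. Letting $q\uparrow1$ and $b\to\infty$ along sequences proves (A.8).

*Step 2.* Fix a nonresonant rescaling that satisfies (A.8). Taking $U=S\cup j$ there shows that we may use $N'=CN^{K+\varepsilon}$ in (A.6). Summing (A.6) over the zeros of modulus at most $N$ and over admissible derivatives gives

$$\sum|\langle\partial\sigma_{k,U}\rangle|\le C\omega_kN^{|U|+K\mu+(\mu+1)\varepsilon}.$$

When (A.7) is summed in the same way, each term is repeated $O(N^{|V\setminus U|})$ times. The coefficients of $H$ with all $|\lambda_j|\le N$ therefore have absolute sum at most $C\omega_kN^{s+K\mu+(\mu+1)\varepsilon}$.

Choose $y$ with $\|H\|_2\ge c\eta_k$. We have $\|H\|_{H^\alpha}\le CL$, so Sobolev interpolation gives

$$\|H\|_{H^1}\le C\|H\|_2\,(L/\eta_k)^{1/\alpha}.$$

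Take $N=C_1(L/\eta_k)^{1/\alpha}$ with $C_1$ large. By the tensor form of Lemma 1, the coefficients with all $|\lambda_j|\le N$ have $\ell^2$ norm at least $c\|H\|_2$. Consequently,

$$\eta_k\le C\omega_k\,(L/\eta_k)^{\{s+K\mu+(\mu+1)\varepsilon\}/\alpha}.$$

Since $\varepsilon$ is arbitrary, (2.6) follows. ∎

### Proof of Theorem 4

Let $\omega_{k,T}^{(n)}$ and $\omega_k^{(n)}$ be the population utilities with suprema restricted to the grid of Section 2.4.

Fix $(k,T,u,R,B)$. The summands have the form $\xi_i\mathbf 1(Y_i<y)$ with $|\xi_i|\le2$. Symmetrize, order the observations by $Y_i$, and apply Doob's $L^2$ inequality. This bounds the expected supremum over $y$ of the estimation error by $8n^{-1/2}$. Changing one observation changes that supremum by at most $4/n$. By McDiarmid's inequality, it exceeds $\tau_n$ with probability at most $1/(nJ_n)$. Hence, with probability at least $1-1/n$,

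$$|\widehat\omega_{k,T}-\omega_{k,T}^{(n)}|\le\tau_n\quad\text{for all }k\in T,\ |T|\le K+1.$$

On this event, no inactive predictor is selected and every seed meets $\mathcal A$. There are then at most $sp^{K-1}$ seeds, which gives the bound on the number of statistics. Also, every $k$ with $\omega_k^{(n)}>2\tau_n$ is selected.

In case (a), $\tau_n\to0$. The positive lower bounds in Theorems 1(b) and 2(c) are attained, up to a factor, at parameters $(y,u,R,B)$ that do not depend on $p$. Each $\Omega_{k,T}$ is Lipschitz in $u$, with a constant that depends only on $K$ and, under (C1), on $R$. Thus $\omega_k^{(n)}$ is bounded below for $k\in\mathcal A$ and large $n$.

In case (b), the proof of Theorem 3 uses $N=O(n^{\kappa/\alpha})=o(n)$. Truncate the Fourier series in the proof of (A.5) to integer frequencies of modulus at most $n$. Then (A.5) holds with $\omega_{j,T}^{(n)}+n^{-1/2}$ in place of $\omega_{j,T}$. The rest of the argument is unchanged, and gives

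$$\omega_k^{(n)}+n^{-1/2}\ge c\,n^{-\kappa(\theta+\varepsilon)}.$$

By (2.7), the right side is of larger order than $\tau_n$ when $\varepsilon$ is small. ∎

### Proof of Theorem 5

*Step 1.* We use a standard orthogonality argument; compare Kearns (1998) and Joshi et al. (2024). Let $P(Y=1\mid\mathbf x)=1/2+H(\mathbf x_{\mathcal A})$, and suppose that

$$\|E(H\mid\mathbf x_T)\|_2\le\delta\quad\text{for all }T\subset\mathcal A\text{ with }|T|<r.\tag{A.10}$$

We claim that $\tau\ge2^{s+2}\delta$ implies $Q\ge c\tau^2p^r$.

Place the active predictors by a uniformly random injection $\pi$ into $\{1,\ldots,p\}$. For a query $\phi$, put $h(\mathbf x)=\phi(\mathbf x,1)-\phi(\mathbf x,0)$. Call its expectation when $Y$ is an independent fair coin its null value. In terms of the Hoeffding components of $h$ and $H$, the true expectation differs from the null value by

$$\sum_{T\subset\mathcal A}E\{h_{\pi(T)}H_T(\mathbf x_{\pi(T)})\}.$$

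Since $\|h\|_2\le2$, the terms with $|T|<r$ total at most $2^{s+1}\delta\le\tau/2$ in modulus. For $|T|\ge r$, orthogonality gives $E_\pi\|h_{\pi(T)}\|_2^2\le4/\binom p{|T|}\le Cp^{-r}$. The null value is therefore a valid answer except with probability $C\tau^{-2}p^{-r}$.

Answer with the null value whenever it is valid. The run in which all answers are null values is independent of $\pi$, and its output contains a given active index with probability at most $1/2$. Thus $3/4\le1/2+CQ\tau^{-2}p^{-r}$, which proves the claim.

*Step 2.* We use cosine links, whose hardness for normal designs is well known (e.g., Song, Zadik, and Bruna 2021). Let $H=\eta\cos(\xi^{\mathrm T}\mathbf x_{\mathcal A})$, where $\xi=\boldsymbol\beta v$ has no zero coordinate. Then

$$\|E(H\mid\mathbf x_T)\|_2\le\eta\prod_{j\in\mathcal A\setminus T}|Ee^{\mathrm i\xi_jX_j}|.\tag{A.11}$$

For uniform predictors, the $j$th factor is at most $\operatorname{dist}(\xi_j,2\pi\mathbb Z)/|\xi_j|$. For normal predictors, it equals $e^{-\xi_j^2/2}$. In both cases, if all $|\xi_j|\asymp N\to\infty$ and $\eta=N^{-\alpha}$, then the derivatives of $H$ up to order $\alpha$ are bounded and every $\eta_k\asymp\eta$.

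For (c), take $v=Nv_0$ with a fixed $v_0$. Then (A.10) holds with $r=s$ and $\delta=\eta e^{-cN^2}$.

For (a) and (b), fix a basis $S$, and let $\boldsymbol\gamma$ be the $(s-K)\times K$ matrix that expresses the other rows in this basis. Take $\xi=2\pi(m,\boldsymbol\gamma m)$ with $m\in\mathbb Z^K$ chosen so that no coordinate is zero. By (A.11), $E(H\mid\mathbf x_T)=0$ unless $T\supset S$. Taking $\eta=1/2$, $r=K$, and $\delta=0$ proves (a).

*Step 3.* Fix $0<\varepsilon'<\min(\varepsilon,1)$. For (b), it suffices to find, for arbitrarily large $N$, a vector $m$ such that all $|\xi_j|\asymp N$ and

$$\operatorname{dist}\{(\boldsymbol\gamma m)_j,\mathbb Z\}\le N^{-(K-\varepsilon')/(s-K)},\qquad j\notin S.\tag{A.12}$$

Indeed, (A.11) then gives (A.10) with $r=K+1$ and

$$\delta=C\eta N^{-s+\varepsilon'}=o(\eta^{1+s/\alpha-\varepsilon}).$$

For $K=1$, Dirichlet's theorem on simultaneous approximation supplies infinitely many such $m=N$.

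For $K\ge2$, cover the matrices $\boldsymbol\gamma$ with nonzero rows by countably many boxes of side less than one. Choose them so small that each has an associated bounded open box $O\subset\mathbb R^K$ on which all coordinates of $(m,\boldsymbol\gamma m)$ stay away from zero. Integer vectors with coprime coordinates have positive density. Hence, for large $N$, the dilate $NO$ contains at least $cN^K$ pairwise linearly independent integer vectors.

Let $\boldsymbol\gamma$ be uniform on a unit cube that contains the small box. For these integer vectors $m$, the points $\boldsymbol\gamma m$ modulo one are uniform and pairwise independent. The number of them that satisfy (A.12) therefore has mean at least $cN^{\varepsilon'}$ and variance at most its mean. By Chebyshev's inequality and the Borel–Cantelli lemma, for almost every $\boldsymbol\gamma$ this number is positive for all large $N=2^l$. This proves (b). ∎
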